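# Trace Powers from an Asymptotically Optimal Number of Matrix Products by Radix-9 Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace powers $\operatorname{tr}A,\dots,\operatorname{tr}A^k$ determine the trace of the Neumann sum $S_{k+1}(\omega A)$ for every $\omega$, and they are the input of moment-based log-determinant estimators. We count the matrix products needed to obtain all of them, treating linear combinations and pair traces $\operatorname{tr}(XY)$ of stored matrices as free. The classical method uses about $2\sqrt k$ products, and Kohonen's additive bases give $1.86\sqrt k$. Sao recently suggested that radix-kernel polynomials could be cheaper than individual powers.

We determine the largest possible saving in this model. A radix-9 kernel gives all $k$ traces exactly with $\sqrt{2k}+2t-2$ products when $k=2\cdot9^t$, and with $\sqrt{2k}+O(k^{1/4})$ products for every $k$. In dimension at least $k$, any method needs $\sqrt{2k}-2$ products, even with adaptive coefficients. Schemes that store only powers of $A$ cannot reach the coefficient $\sqrt2$. For each $\eta>0$ and large $k$, a variant with $(\sqrt2+\eta)\sqrt k$ products amplifies errors only polynomially in $k$ when $\|A\|_2\le1$.

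## 1. Introduction

For a real $d\times d$ matrix $A$, let $S_k(A)=I+A+\cdots+A^{k-1}$. Many applications need only the trace of this sum, but need it as a function of a scalar parameter:

$$
\operatorname{tr}S_{k+1}(\omega A)=d+\sum_{j=1}^k\omega^j\operatorname{tr}A^j .
$$

Knowing this function is the same as knowing the first $k$ trace powers. These numbers give the order-$k$ Taylor polynomial of $\log\det(I-\omega A)$, and they drive moment-based log-determinant estimators and certificates [2, 13]. For $k=d$ they give the characteristic polynomial.

A pair trace $\operatorname{tr}(XY)$ takes $O(d^2)$ operations, so most powers need not be formed. Preparata and Sarwate [3] used this to obtain all $k$ traces from about $2\sqrt k$ products. Choosing the stored powers more carefully is a problem about additive bases. Known constructions lower the coefficient of $\sqrt k$ to $1.86$, and no choice of powers can bring it below $1.476$ (Section 2.3).

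Sao [1] accelerated the evaluation of the matrix $S_k(A)$ with radix kernels, which multiply linear combinations of powers. That paper closes by proposing traces of such polynomials as a cheaper replacement for power traces in log-determinant estimation. This raises two questions. Can radix kernels deliver the same information with fewer products than any choice of powers? If so, where does the saving stop?

Our answer has three parts.

1. Any method based on products and pair traces needs at least $\sqrt{2k}-2$ products when $d\ge k$ (Theorem 2.1).
2. A radix-9 kernel meets this bound up to $O(\log k)$ for $k=2\cdot9^t$ (Theorem 4.1), and up to $O(k^{1/4})$ for all $k$ (Theorem 5.4). These are exact identities with rational coefficients.
3. With an arbitrarily small loss in the coefficient, the construction has polynomial error amplification for $\|A\|_2\le1$. For symmetric $A$ this also holds for Chebyshev moments (Theorem 6.1).

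The optimal coefficient is therefore $\sqrt2$, which is 29% below the classical one. The results concern the whole sequence of traces. They do not change the cost of forming a single matrix $S_k(A)$.

Section 2 fixes the model and proves the lower bound. Section 3 gives the kernel, and Section 4 iterates it. Section 5 handles general $k$, and Section 6 treats rounding errors.

## 2. Background

Let $\mathcal P_n$ be the space of real polynomials of degree less than $n$, and let $\mathcal M_n\subset\mathcal P_n$ consist of those that vanish at $0$. Angle brackets denote linear span. For polynomial spaces $U$ and $V$, write $UV$ for the span of their pairwise products. For a polynomial $w$, write $U(w)=\{f(w):f\in U\}$.

### 2.1 Splitting Methods

- **Consecutive powers.** Storing $A,\dots,A^{\lceil k/2\rceil}$ gives all $k$ traces with about $k/2$ products.
- **Baby steps and giant steps.** Storing $A,\dots,A^m$ and $A^{2m},\dots,A^{qm}$ takes $m+q-2$ products and reaches order $m(q+1)$. The best $m$ and $q$ give $\lceil2\sqrt k\rceil-3$ products for $k\ge2$. This is the method of [3, 4].

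### 2.2 Cost Model and Lower Bound

Initially $I$ and $A$ are stored. Each *product* multiplies two linear combinations of stored matrices and stores the result. Pair traces of stored matrices are free.

With fixed coefficients, the stored matrices are polynomials in $A$ that span a space $V$. We call the computation a *scheme of order $k$* if $VV\supseteq\mathcal P_{k+1}$. Each $\operatorname{tr}A^j$ with $j\le k$ is then a fixed linear combination of pair traces, in every dimension. Let $\tau(k)$ be the least number of products in such a scheme.

Our schemes use $O(k)$ pair traces and $O(k^2)$ further scalar operations. With classical matrix multiplication, this work is of lower order whenever $k=o(d^2)$.

The lower bound allows more freedom. In an *adaptive method*, the real coefficients and the outputs may be arbitrary functions of the pair traces seen so far.

**Theorem 2.1 (Lower bound).** *Let $d\ge k$. Suppose that an adaptive method with at most $s$ products returns $\operatorname{tr}A,\dots,\operatorname{tr}A^k$ for every diagonal $d\times d$ matrix with diagonal entries in $(0,1)$. Then*

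$$
k\le\frac{s^2+3s+4}{2}.
$$

*In particular, $s\ge\sqrt{2k}-2$, and $\tau(k)\ge\sqrt{2k}-2$.*

*Proof.* Initially the method can read $\operatorname{tr}A$ and $\operatorname{tr}A^2$. The $i$th product $P_i$ adds the $i+1$ readings

$$
\operatorname{tr}(P_iA),\ \operatorname{tr}(P_iP_1),\ \dots,\ \operatorname{tr}(P_iP_i).
$$

The number $\operatorname{tr}P_i$ is already determined by earlier pair traces. Hence there are at most $N=2+s(s+3)/2$ readings.

Take $A=\operatorname{diag}(x_1,\dots,x_k,\frac12,\dots,\frac12)$ with $0<x_1<\cdots<x_k<1$. Starting from this $k$-dimensional set, we maintain a nonempty smooth manifold on which all readings so far are constant. The method makes the same choices throughout the manifold, so its next reading is the restriction of one polynomial in $x$.

If the differential of this restriction vanishes everywhere, pass to a connected component. Otherwise, pass to its level set near a point where the differential is nonzero. Each reading lowers the dimension by at most one.

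If $N<k$, two distinct points remain, and the method returns the same answer for both. By Newton's identities their first $k$ power sums cannot all agree, a contradiction. The last claim follows from $s^2+3s+4\le(s+2)^2$. ∎

### 2.3 Prior Work: Additive Bases

Suppose that every stored matrix is a power of $A$, with exponent set $E$. A scheme of order $k$ then requires $E+E\supseteq\{0,\dots,k\}$, where $|E|\le s+2$.

Yu [6] proved that every such set satisfies $k\le(0.4585+o(1))|E|^2$. Pure powers therefore need at least $(1.476-o(1))\sqrt k$ products.

Kohonen [5] constructed such sets with $k\ge(85/294-o(1))|E|^2$. They are unions of 42 arithmetic progressions, so their powers can be formed with $|E|+O(\log k)$ products. This gives the coefficient $\sqrt{294/85}\approx1.86$.

To meet Theorem 2.1, almost every pair of stored matrices must supply new information, and almost none of it may be spent on degrees above $k$. Powers cannot do both. We now construct polynomials that can.

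## 3. Radix-9 Trace Kernel

The radix identity $S_{9n}(A)=S_n(A)S_9(A^n)$ has a version for spaces. Repeated division by any polynomial $w$ of degree $n$ gives

$$
\mathcal P_{9n}=\mathcal P_n\,\mathcal P_9(w). \tag{1}
$$

**Derivation strategy.** To multiply the order by nine while only tripling the cost, we must factor $\mathcal P_9$ into two three-dimensional spaces. Every stored polynomial is paired with every other, so we need a family of spaces in which *any two* form such a factorization. As in the radix-9 kernel of [1], both factors will have degree four. We also put $1$ in each space, so that polynomials already stored remain useful.

For a real parameter $\lambda$, define

$$
u_\lambda=x^3+2\lambda x,\qquad v_\lambda=x^4+\lambda x^2,
$$

$$
K_\lambda=\langle1,u_\lambda,v_\lambda\rangle,\qquad
D_\lambda=\langle u_\lambda,v_\lambda,u_\lambda v_\lambda\rangle .
$$

**Theorem 3.1 (Radix-9 trace kernel).**

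- *(a) If $\lambda\ne\mu$, then $K_\lambda K_\mu=\mathcal P_9$.*
- *(b) For $c\in\{0,1\}$, we have $D_0+D_1+\langle1,u_c^2,v_c^2\rangle=\mathcal P_9$.*
- *(c) Both $D_1+xD_0+\langle u_1^2,x\rangle$ and $D_1+xD_0+\langle v_1^2,xu_0^2\rangle$ equal $\mathcal M_9$.*

Part (a) is the required factorization. Parts (b) and (c) will let us use the pairs whose two members come from the same stored polynomial.

*Proof.* In each part, the stated space is clearly contained in the target, so we show that it spans.

(a) The product space contains $1$ and

$$
u_\lambda-u_\mu=2(\lambda-\mu)x,\qquad
v_\lambda-v_\mu=(\lambda-\mu)x^2,\qquad
u_\lambda v_\mu-v_\lambda u_\mu=(\lambda-\mu)x^5. \tag{2}
$$

It also contains $u_\lambda$, $v_\lambda$, $u_\lambda u_\mu$, $u_\lambda v_\mu$ and $v_\lambda v_\mu$. These are monic of degrees $3,4,6,7,8$, so every degree from $0$ to $8$ occurs.

(b) We have

$$
D_0=\langle x^3,x^4,x^7\rangle,\qquad
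D_1=\langle x^3+2x,\ x^4+x^2,\ x^7+3x^5+2x^3\rangle .
$$

Their sum is $\langle x,x^2,x^3,x^4,x^5,x^7\rangle$. The three squares supply degrees $0$, $6$ and $8$.

(c) Similarly,

$$
D_1+xD_0=\langle x^2,\ x^4,\ x^5,\ x^8,\ x^3+2x,\ x^7+2x^3\rangle .
$$

Either $u_1^2=x^6+4x^4+4x^2$ or $v_1^2=x^8+2x^6+x^4$ supplies $x^6$. Either $x$ or $xu_0^2=x^7$ supplies all of $x$, $x^3$ and $x^7$. ∎

We apply the kernel to lists of polynomials, whose members are distinguished by position. For a list $G$, let $\mathcal C(G)$ be the span of the products of two different members, and let $\mathcal Q(G)$ be the span of the squares of its members.

**Definition 3.2 (Lift).** Given a polynomial $w$ and a parameter $\lambda_g$ for each $g\in G$, the *lift* $G'$ replaces each $g$ by its three *children*

$$
g,\qquad g\,u_{\lambda_g}(w),\qquad g\,v_{\lambda_g}(w).
$$

**Lemma 3.3 (Lift identity).** *If the parameters are pairwise distinct, then*

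$$
\mathcal C(G')=\mathcal C(G)\,\mathcal P_9(w)+\sum_{g\in G}g^2D_{\lambda_g}(w). \tag{3}
$$

*Given $G$ and $w$, a lift takes at most $2|G|+3$ products, and at most $2|G|+1$ if $1\in G$.*

*Proof.* By Theorem 3.1(a), the children of different members $f$ and $g$ contribute $fg\,\mathcal P_9(w)$. Different children of one member $g$ contribute $g^2D_{\lambda_g}(w)$.

Three products give $w^2,w^3,w^4$, after which all kernel polynomials are linear combinations. Each new child takes one product, except that the children of $1$ take none. ∎

## 4. Exact Radix-9 Scheme

**Theorem 4.1.** *Let $t\ge1$ and $k=2\cdot9^t$. Then*

$$
\sqrt{2k}-1\ \le\ \tau(k)\ \le\ \sqrt{2k}+2t-2 .
$$

*The stored polynomials can be taken to have integer coefficients, and the recovery formulas rational coefficients.*

The first term of (3) alone would preserve whatever inefficiency the initial list has. The following invariant puts the second term to use.

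**Definition 4.2 (Balanced list).** A list $G$ is *balanced of order $n$* if it has a partition $\{1\}\cup\{h\}\cup G_0\cup G_1$ such that $\deg h=n/2$, $h(0)=0$, and

$$
\mathcal C(G)+\mathcal Q(G_0)=\mathcal C(G)+\mathcal Q(G_1)=\mathcal M_n. \tag{4}
$$

The pairwise products of such a list, including $1$ and $h^2$, span $\mathcal P_{n+1}$.

**Lemma 4.3 (Order growth).** *If $G$ is balanced of order $n$, then its lift with $w=h^2$ and suitable integer parameters is balanced of order $9n$.*

*Proof.* Since $\deg w=n$ and $w(0)=0$, equation (1) gives

$$
\mathcal M_{9n}=\mathcal M_n\,\mathcal P_9(w)+\mathcal M_9(w). \tag{5}
$$

*The new partition.* Write the children of $1$ as $1,u,v$ and the children of $h$ as $h,h\tilde u,h\tilde v$. Put

$$
\begin{aligned}
h'&=h\tilde v,\\
G_0'&=\{\text{children of members of }G_0\}\cup\{u,\ h\},\\
G_1'&=\{\text{children of members of }G_1\}\cup\{v,\ h\tilde u\}.
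\end{aligned}
$$

Then $\deg h'=9n/2$ and $h'(0)=0$. For arbitrary parameters and $c\in\{0,1\}$, define

$$
Z_c=\mathcal C(G)\,\mathcal P_9(w)+\sum_{g\in G}g^2D_{\lambda_g}(w)+\mathcal Q(G_c').
$$

By (3), it suffices to find distinct integer parameters for which $Z_0=Z_1=\mathcal M_{9n}$.

*Containment.* By (4), the terms arising from $\mathcal C(G)$ and from $G_0\cup G_1$ lie in $\mathcal M_n\mathcal P_9(w)$. Those arising from $1$ and $h$ are spanned by

$$
u,\ v,\ uv,\ u^2,\ v^2,\qquad w\tilde u,\ w\tilde v,\ w\tilde u\tilde v,\ w,\ w\tilde u^2,
$$

all of which lie in $\mathcal M_9(w)$. Thus $Z_c\subseteq\mathcal M_{9n}$ for all parameters.

*Equality at one point.* Assign parameter $0$ to $G_0\cup\{h\}$ and parameter $1$ to $G_1\cup\{1\}$. Then $Z_c$ contains

$$
\mathcal Q(G_0)D_0(w),\qquad
\mathcal Q(G_1)D_1(w),\qquad
\mathcal Q(G_c)\langle1,u_c(w)^2,v_c(w)^2\rangle .
$$

It also contains $\mathcal C(G)\mathcal P_9(w)$. By (4), we may therefore replace the first factor in each of these three spaces by $\mathcal M_n$. Theorem 3.1(b) now gives $Z_c\supseteq\mathcal M_n\mathcal P_9(w)$.

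The members $1$ and $h$ contribute $D_1(w)+wD_0(w)$. In addition, $Z_0$ contains $u_1(w)^2$ and $w$, while $Z_1$ contains $v_1(w)^2$ and $w\,u_0(w)^2$. Theorem 3.1(c) gives $Z_c\supseteq\mathcal M_9(w)$. By (5), $Z_c=\mathcal M_{9n}$.

*Separating the parameters.* Add $i\delta$ to the parameter of the $i$th member of $G$. Each $Z_c$ is spanned by finitely many elements of $\mathcal M_{9n}$ whose coordinates are polynomials in $\delta$. They span $\mathcal M_{9n}$ at $\delta=0$, so some minor of order $9n-1$ is a nonzero polynomial in $\delta$.

Choose an integer $\delta\ge2$ at which both minors are nonzero. The parameters are then distinct integers, and both equalities still hold. ∎

*Proof of Theorem 4.1.* The list $(1,z)$ is balanced of order $2$, with $h=z$ and $G_0,G_1$ empty. After $t$ lifts we have a balanced list of order $2\cdot9^t$. Its members have integer coefficients, so the recovery formulas can be chosen rational.

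Including the product $w=h^2$, each lift takes at most $2|G|+2$ products. The total is at most

$$
\sum_{l=0}^{t-1}(4\cdot3^l+2)=2\cdot3^t+2t-2=\sqrt{2k}+2t-2 .
$$

For the lower bound, Theorem 2.1 forces $s\ge1$ and then $(s+2)^2>2k$. Since $\sqrt{2k}$ is an integer, $s\ge\sqrt{2k}-1$. ∎

For example, a valid first lift is $(1,\ z^6+2z^2,\ z^8+z^4,\ z,\ z^7,\ z^9)$. The pairwise products of these six polynomials span all polynomials of degree at most $18$.

**Table 1.** Product counts for all trace powers through order $k$.

| $k$ | Baby and giant steps | Radix 9 | Lower bound |
|---:|---:|---:|---:|
| 18 | 6 | 6 | 5 |
| 162 | 23 | 20 | 17 |
| 1,458 | 74 | 58 | 53 |
| 13,122 | 227 | 168 | 161 |
| 118,098 | 685 | 494 | 485 |

## 5. General Orders via Spillover

Rounding $k$ up to the form $2\cdot9^t$ can nearly triple the cost. To avoid this, we need efficient initial lists of every size. Following [1], we allow *spillover*: unwanted terms above the target degree. A lift does not lengthen the spillover, so it can be removed cheaply at the end.

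### 5.1 Approximate Lists

**Definition 5.1.** A list $G$ has *order $n$ with spillover $\sigma$* if

$$
\mathcal P_{n+\sigma}\subseteq\mathcal C(G)+z^n\mathcal P_\sigma .
$$

**Lemma 5.2 (Initial lists).** *For every $m\ge2$, there is a list of $m$ integer polynomials, computable with $O(m)$ products, that has order $\binom m2$ with spillover $9m^2$.*

*Proof.* We use the Sidon sets of Erdős and Turán [8]. Choose a prime $q$ with $m<q<2m$, and put

$$
e_a=2qa+(a^2\bmod q),\qquad g_a=(1+z)^{e_a}\qquad(0\le a<m).
$$

The sum $e_a+e_b$ determines $a+b$, and it determines $a^2+b^2$ modulo $q$. Since $q$ is odd, it therefore determines $\{a,b\}$. So the $n=\binom m2$ sums with $a<b$ are distinct. All are less than $8m^2$.

The coefficient of $z^j$ in $g_ag_b$ is $\binom{e_a+e_b}{j}$, a polynomial of degree $j$ in $e_a+e_b$. By the Vandermonde determinant, these $n$ products form a basis modulo $z^n$. Every polynomial in $\mathcal P_{n+9m^2}$ thus differs from an element of $\mathcal C(G)$ by an element of $z^n\mathcal P_{9m^2}$.

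To compute the list, form $(1+z)^i$ for $i\le2q$ and $(1+z)^{2qa}$ for $a<m$. Each $g_a$ then needs one more product. ∎

**Lemma 5.3 (Spillover does not grow).** *If $G$ has order $n$ with spillover $\sigma$, then its lift with $w=z^n$ and any distinct parameters has order $9n$ with spillover $\sigma$.*

*Proof.* We show by induction on $i\ge1$ that

$$
\mathcal P_{in+\sigma}\subseteq\mathcal C(G)\mathcal P_i(w)+w^i\mathcal P_\sigma .
$$

The case $i=1$ is the hypothesis. For the inductive step,

$$
\begin{aligned}
\mathcal P_{(i+1)n+\sigma}
&=\mathcal P_{in+\sigma}+w^i\mathcal P_{n+\sigma}\\
&\subseteq\mathcal C(G)\mathcal P_i(w)+w^i\mathcal P_{n+\sigma}\\
&\subseteq\mathcal C(G)\mathcal P_{i+1}(w)+w^{i+1}\mathcal P_\sigma .
\end{aligned}
$$

Take $i=9$ and apply (3). ∎

### 5.2 Cost Analysis

**Theorem 5.4 (All orders).** *For every $k\ge1$, there is a list $G$ of integer polynomials with $\mathcal C(G)\supseteq\mathcal P_{k+1}$ whose size and product count are both at most $\sqrt{2k}+O(k^{1/4})$. Hence*

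$$
\sqrt{2k}-2\le\tau(k)\le\sqrt{2k}+O(k^{1/4}).
$$

*Proof.* Choose $t$ with $3^t\le k^{1/4}<3^{t+1}$, and set $m=\lceil\sqrt{2k}/3^t\rceil+1$. Then

$$
m=O(k^{1/4}),\qquad 3^tm\le\sqrt{2k}+2k^{1/4},\qquad n:=9^t\binom m2\ge k .
$$

Lift the list of Lemma 5.2 $t$ times, using the position of each member as its parameter. By Lemma 5.3, the result has order $n$ with spillover $9m^2$.

Now append the $6m$ polynomials $z^i$ and $z^{n+3mi}$, for $0\le i<3m$. Products between these two families span $z^n\mathcal P_{9m^2}$. The enlarged list therefore satisfies $\mathcal C(G)\supseteq\mathcal P_{n+9m^2}\supseteq\mathcal P_{k+1}$.

The new children take at most $3^tm-m$ products in total. The variables $w$, their needed powers, and $z^n$ take $O(\log k)$ products. The initial and appended lists take $O(m)$ more. ∎

**Table 2.** Asymptotic coefficients of $\sqrt k$.

| Method | Coefficient |
|---|---|
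| Preparata–Sarwate [3] | $2$ |
| Powers from Kohonen's bases [5] | $\approx1.860$ |
| Any scheme storing only powers, by [6] | $\ge1.476$ |
| Radix-9 trace kernel | $\sqrt2\approx1.414$ |
| Any adaptive method, $d\ge k$ | $\ge\sqrt2$ |

### 5.3 Special Cases

**Neumann sums and log-determinants.** One run gives $\operatorname{tr}f(A)$ for every polynomial $f$ of degree at most $k$, with no further matrix products. This includes $\operatorname{tr}S_j(\omega A)$ for all $\omega$ and all $j\le k+1$, and every truncation of the log-determinant series through order $k$. The same identities give the diagonal of $f(A)$, because the diagonal of $XY$ also takes $O(d^2)$ operations.

**Characteristic polynomial.** Take $k=d$ and apply Newton's identities. Then $\sqrt{2d}+O(d^{1/4})$ products suffice, and $\sqrt{2d}-2$ are necessary in our model. The method of [3, 4] uses about $2\sqrt d$ products, but it also returns the adjugate, which ours does not.

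## 6. Numerical Stability

Theorems 4.1 and 5.4 do not bound the weights in the recovery formulas. We now give a variant in which these weights are polynomially bounded.

We treat two settings together:

- $\phi_j=z^j$, and $\|A\|_2\le1$;
- $\phi_j$ is the $j$th Chebyshev polynomial of the first kind, and $A$ is symmetric with $\|A\|_2\le1$.

In both, $\|\phi_j(A)\|_2\le1$. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

**Theorem 6.1.** *There is an absolute constant $c$ such that, for every $\eta>0$, there is a constant $\Gamma$ with the following property. In either setting and for all sufficiently large $k$, there is a scheme with at most $(\sqrt2+\eta)\sqrt k$ products such that:*

1. *Each $\operatorname{tr}\phi_j(A)$ with $j\le k$ is a combination of pair traces of weight at most $\Gamma k^c$.*
2. *Suppose that each matrix operation introduces an error of spectral norm at most $\varepsilon$, and each pair trace an error of at most $d\varepsilon$, where $\Gamma k^c\varepsilon\le1$. Then these combinations of the computed traces give each $d^{-1}\operatorname{tr}\phi_j(A)$ to within $\Gamma k^c\varepsilon$.*

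*Proof.* *Construction.* By Theorem 5.4, there is an integer $n_0$ such that every $n\ge n_0$ has a list $(g_1,\dots,g_m)$ whose products $g_ag_b$, $a<b$, span a space containing $\mathcal P_n$, with $m\le(\sqrt2+\eta/2)\sqrt{n-1}$.

Choose $t$ with $n_0\le k/9^t<9n_0$, and put $n=\lfloor k/9^t\rfloor+1$. Then $9^tn>k$. For fixed $\eta$, only finitely many initial lists occur. Scale their members so that $\|g_a(A)\|_2\le1$ whenever $\|A\|_2\le1$.

Let $q$ be the least prime above $m$. For $0\le l<t$, put $w_l=\phi_{9^ln}$, and let $\lambda_{a,l}$ be the fractional part of $aj_l/q$, where $j_l=1+(l\bmod(q-1))$. Store all polynomials

$$
g_a\prod_{l<t}f_l(w_l),\qquad
f_l\in\{1,\ \tfrac13u_{\lambda_{a,l}},\ \tfrac13v_{\lambda_{a,l}}\}. \tag{6}
$$

Five products give $w_l^2,w_l^3,w_l^4$ and $w_{l+1}=\phi_3(\phi_3(w_l))$. Building (6) level by level takes one product per new polynomial. The total is at most $3^tm+5t+O_\eta(1)$, which is at most $(\sqrt2+\eta)\sqrt k$ for large $k$.

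*Weights.* For any $h\ge1$ and $j<9h$, the polynomial $\phi_j$ is a combination of the $\phi_r\phi_h^{\,i}$, with $r<h$ and $i\le8$, whose weight is at most an absolute constant $c_1$. For monomials this is immediate. For Chebyshev polynomials it follows from $\phi_{ih}=\phi_i(\phi_h)$ and

$$
\phi_{ih+r}=\phi_rU_i(\phi_h)-\phi_{h-r}U_{i-1}(\phi_h)\qquad(0<r<h),
$$

where $U_i$ is the Chebyshev polynomial of the second kind and $U_{-1}=0$.

Iterating, each $\phi_j$ with $j\le k$ is a combination of terms $\phi_r\prod_lw_l^{i_l}$, with $r<n$ and $i_l\le8$, of weight at most $c_1^t$. Expand $\phi_r$ in the products $g_ag_b$ with $a<b$, which costs a factor $O_\eta(1)$.

In the term indexed by $(a,b)$, expand each $w_l^{i_l}$ by Theorem 3.1(a), with parameters $\lambda_{a,l}$ and $\lambda_{b,l}$. The only divisions in that proof are those in (2), and each remaining monomial is a monic product minus bounded multiples of lower monomials. This expansion therefore has weight at most $c_2/|\lambda_{a,l}-\lambda_{b,l}|$, with $c_2$ absolute. The result is a combination of products of two polynomials from (6).

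The parameter gaps satisfy

$$
|\lambda_{a,l}-\lambda_{b,l}|\ge\frac1\pi\left|\sin\frac{\pi(a-b)j_l}{q}\right| .
$$

Since $\prod_{j=1}^{q-1}2\sin(\pi j/q)=q$, the product of the gaps over $q-1$ consecutive levels is at least $(2\pi)^{-(q-1)}$. Each single gap is at least $1/q$. The total weight is thus $O_\eta((2\pi c_1c_2)^t)$. Since $9^t\le k$, part 1 follows.

*Errors.* The initial list and $w_0$ come from one of finitely many fixed computations, so their errors are $O_\eta(\varepsilon)$. Every later exact matrix has norm at most $1$, and every later operation is a product or a linear combination of weight at most $7$.

If the operands have errors at most $e$, with $\varepsilon\le e\le1$, the result has error at most $8e$. One level adds at most six operations to any dependency chain. All errors are therefore $O_\eta(8^{6t}\varepsilon)$, and they remain below $1$ if $\Gamma$ and $c$ are large enough. Pair traces divided by $d$ have errors of the same order. Multiplying by the weight bound and enlarging $\Gamma$ and $c$ proves part 2. ∎

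In this error model, $O(\log k)$ guard bits suffice for fixed $\eta$. We have not optimized the constants or run floating-point experiments.

## 7. Related Work

The closest earlier algorithm is that of Preparata and Sarwate [3]. Johansson [4] reviews it, records an unpublished discovery by Winograd, and gives a version that stores about $\sqrt k$ matrices. Our schemes store about $\sqrt{2k}$. The optimization of pure-power schemes rests on the theory of additive bases [5, 6], and Kohonen and Corander [7] study bases that are also addition chains.

Multiplying linear combinations to save products goes back to Paterson and Stockmeyer [9]. Their methods evaluate one prescribed polynomial, whereas one run of ours serves all polynomials up to the given degree. From Sao [1] we take the radix viewpoint, the use of quartic factors at radix 9, the notion of spillover, and the proposal to apply these ideas to traces. Hallman [10] uses a Chebyshev product identity for a related saving in stochastic trace estimation.

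The existence of a space $V$ of dimension about $\sqrt{2k}$ with $VV\supseteq\mathcal P_{k+1}$ already follows from maximal-rank theorems for general rational curves [11]. Those theorems do not bound the cost of computing a basis, and our proofs do not use them. What is new here is a space that costs essentially one product per dimension.

Our lower bound applies to methods built from products and pair traces. Algorithms that use other operations, such as elimination or the division-free methods of Kaltofen and Villard [12], fall outside it.

## 8. Conclusion

We asked how many products radix-kernel polynomials can save when all trace powers through order $k$ are required. In the pair-trace model the answer is as follows.

1. The optimal count is $(\sqrt2+o(1))\sqrt k$. For $d\ge k$, adaptivity does not lower the coefficient.
2. A radix-9 kernel attains this coefficient, while pure powers cannot. At $k=2\cdot9^t$ its count is within $2t-1$ of the optimum.
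3. For $\|A\|_2\le1$, every coefficient above $\sqrt2$ is attainable with polynomial error amplification.

Three questions remain.

1. *Second-order term.* Is $\tau(k)=\sqrt{2k}+O(1)$?
2. *Inverses.* Can the adjugate also be obtained with $(\sqrt2+o(1))\sqrt d$ products?
3. *Conditioning.* What is the least possible exponent $c$ in Theorem 6.1?
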